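# Optimal rates of memory estimation for cointegrated curve time series with a common short-run filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rates for the memory parameters of a fractionally cointegrated curve time series driven by a scalar short-run filter of smoothness $\beta\le2$. The $T$ curves are fully observed, and the innovations have independent sub-Gaussian scores and an unknown covariance operator of infinite rank. When the whole stationary component has the same memory, the rate for that memory is $T^{-\min\{\beta,\,2\beta/(2\beta+1)\}}$. For $\beta>1/2$ this is the square of the scalar optimal rate, and it is faster than $T^{-1/2}$. The lower bound holds even for Gaussian curves with a known dominant subspace and known, polynomially decaying eigenvalues. Under separation conditions, we also find the optimal rates for finite-dimensional nonstationary and long-memory components.

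**MSC:** Primary 62M10; secondary 62C20, 62R10.

**Keywords:** fractional cointegration, functional data, long memory, minimax lower bound, separable covariance.

## 1. Introduction

A time series of curves, such as yield or mortality curves, contains infinitely many scalar time series. Its persistence is nevertheless usually measured from one of them. Li, Robinson and Shang [9, 10, 11] develop estimation for stationary and nonstationary long-memory curves, applying the local Whittle estimator [15] to a leading principal component score in [10, 11]. Seo and Shang [18] allow for cointegration. They estimate the memory $d_N$ of the nonstationary component and the memory $d_S$ of the stationary component, each from one projection. Consistent estimators for object-valued and density-valued series have since been given in [19, 20].

For a scalar series with short-run smoothness $\beta$, the optimal rate is $T^{-\beta/(2\beta+1)}$; see Giraitis, Robinson and Samarov [2], and [6] for global smoothness classes. The limit theorems in [10, 18] do not go beyond this rate. In [18] they are derived under a simplifying condition: the moving average operators have the form $\psi_j=\phi_jA$ with scalar $\phi_j$. The case $A=I$ is the model of [10]. We call this a *common filter*.

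This paper determines how far those rates can be improved when $A$ has infinite rank and the innovations have independent sub-Gaussian scores. For the two decompositions considered in [18], and under the conditions of Section 3, the optimal rates are as follows.

| Decomposition | $d_S$ | $d_N$ |
|---|---|---|
| finite-dimensional I$(d_N)$; infinite-dimensional I$(d_S)$ | $T^{-\min\{\beta,\,2\beta/(2\beta+1)\}}$ | $T^{-\min\{\beta,\,1/2\}}$ |
| finite-dimensional I$(d_N)$ and I$(d_S)$; infinite-dimensional I$(0)$ | $T^{-1/2}$ | $T^{-1/2}$ |

At $\beta=2$, the familiar $T^{-2/5}$ becomes $T^{-4/5}$ in the first cell and $T^{-1/2}$ in the others. The upper bounds hold however quickly the eigenvalues decay. If either the common filter or the infinite rank is given up, the scalar lower bound returns.

The main difficulty is the lower bound $T^{-2\beta/(2\beta+1)}$. If the eigenfunctions are known, $T$ stationary Gaussian curves with a common filter reveal their temporal correlation matrix exactly. The usual two-point argument therefore meets mutually singular laws. We construct a random orthonormal basis under which the infinitely many scores distinguish two hypotheses no better than order $T$ independent scalar series would.

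Gains from replication are known for independent series; see [16] for fractional panels and [1] for Toeplitz covariance matrices. Tian and Yao [21] treat long-memory matrix data with separable covariance. Their gain comes from a growing effective rank, which a fixed covariance operator does not have. The closest precedent for our lower bound is Hoff [4], who shows that linearly invariant tests of row covariance are trivial once there are as many columns as rows. Our bound is quantitative and applies to all procedures.

Section 2 fixes notation and Section 3 describes the model. Section 4 states the lower bounds and gives estimators that attain them. Section 5 concludes. Proofs are in Appendices A and B.

## 2. Preliminaries

Let $\mathcal H=L^2[0,1]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and trace norms, and $d_{TV}$ for total variation distance. Let $L$ be the lag operator and $(1-z)^{-d}=\sum_{j\ge0}\pi_j(d)z^j$. Then $\Delta^{-d}x_t=\sum_{j\ge0}\pi_j(d)x_{t-j}$, and $\Delta_+^{-d}x_t$ is the same sum over $j<t$. We put
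$$s(\lambda)=|1-e^{\mathrm i\lambda}|^2,\qquad \rho_T=T^{-\min\{\beta,\,2\beta/(2\beta+1)\}}.$$

For a function $g$ on the unit circle with Fourier coefficients $g_j$, let $|g|_\beta=\sum_j(1+|j|)^\beta|g_j|$. This norm is submultiplicative. The Toeplitz matrix with symbol $g$ has entries $g_{i-j}$ and norm at most $\sup|g|$. For a symmetric matrix $D$, the *trimmed trace* $\operatorname{tr}_kD$ is the sum of its eigenvalues after the $k$ largest and the $k$ smallest are removed.

The symbols $\lesssim$, $\asymp$ and $O_p$ are uniform over the class of models under discussion. Estimators may be randomized.

**Definition 1.** A sequence $r_T$ is a *lower rate* for a parameter $d$ on a class $\mathcal M$ if, for some $c>0$ and all large $T$,
$$\inf_{\hat d}\sup_{\mathcal M}\mathbb P(|\hat d-d|\ge cr_T)\ge1/3 .$$
It is the *optimal rate* if, in addition, some estimator satisfies $\hat d-d=O_p(r_T)$.

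## 3. Fractionally cointegrated curves with a common filter

Fix $\beta\in(0,2]$, $M\ge8$ and an integer $q_{\max}\ge2$.

**Assumption 1.** We observe
$$Z_t=\mu+\Delta_+^{-d_N}PX_t+\Delta^{-d_S}QX_t+(I-P-Q)X_t,\qquad t=1,\dots,T,$$
where $X_t=\sum_{j\ge0}\phi_jA\varepsilon_{t-j}$. Here $\mu\in\mathcal H$, $d_N\in(1/2,3/2)$, $d_S\in[0,1/2)$, $A$ is bounded, and $P,Q$ are orthogonal projections with $PQ=0$. Moreover:

(a) The real filter $\phi(z)=\sum_j\phi_jz^j$ satisfies $|\phi|_\beta\le M$, $|\phi(1)|\ge1/M$ and $\sum_j j\phi_j^2<\infty$.

(b) The innovations are i.i.d., with $\varepsilon_t=\sum_{j\ge0}\tau_j^{1/2}\xi_{tj}e_j$ for an orthonormal basis $\{e_j\}$ and summable $\tau_j>0$. The $\xi_{tj}$ are independent, with mean zero, variance one and $\mathbb E\exp(\xi_{tj}^2/M)\le2$.

(c) The covariance operator $C$ of $A\varepsilon_t$ has infinite rank, and $\operatorname{tr}C\le M\operatorname{tr}PCP$.

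We study two classes of models satisfying Assumption 1.

- The class $\mathcal M_2$ has $Q=I-P$, $\operatorname{rank}P\le q_{\max}$ and $d_N-d_S\ge1/M$.
- The class $\mathcal M_3$ has $\operatorname{rank}(P+Q)\le q_{\max}$, $\operatorname{tr}C\le M\operatorname{tr}QCQ$, $d_S\in[1/M,\,1/2-1/M]$ and $\sum_jj\phi_j^2\le M$.

These correspond to the two-part and three-part decompositions in [18, Section 3], with the initial value absorbed into $\mu$. Condition (a) implies $|\phi(e^{\mathrm i\lambda})|^2=\phi(1)^2+O(|\lambda|^\beta)$, the smoothness condition of local Whittle theory. Condition (b) is stronger than the moment condition in [18], and it covers Gaussian innovations. The trace conditions keep the finite-dimensional components from vanishing.

The components may be correlated. The statistician knows the class, but not $\mu$, $\phi$, $A$, the innovation law, the projections or their ranks.

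## 4. Statistical limits and methods

### 4.1 Lower bounds

Let $\tau_1\ge\tau_2\ge\dots>0$ satisfy, for some $K<\infty$,
$$\sum_{j>N}\tau_j\le KN\tau_N\qquad(N\ge1).\tag{4.1}$$
Examples are $\tau_j\asymp j^{-a}$ with $a>1$, and geometric sequences.

Let $\mathcal H_1$ be the closed span of $\{e_j\}_{j\ge1}$. Given a $T\times T$ covariance matrix $\Sigma$ and an orthogonal operator $O$ on $\mathcal H_1$, let $\mathbb P_{\Sigma,O}$ be the law of the curves
$$U_t=\sum_{j\ge1}\tau_j^{1/2}g_{jt}\,Oe_j,\qquad t=1,\dots,T,$$
where the vectors $g_j=(g_{j1},\dots,g_{jT})'$ are independent $N(0,\Sigma)$. For fixed $O$, the law of large numbers recovers $\Sigma$, so distinct matrices give singular laws. Mixing over $O$ removes the singularity.

**Proposition 4.1.** *Suppose that (4.1) holds, $T\ge2$ and $\|\Sigma-I\|_F\le1/2$. There is a random orthogonal operator $O$ on $\mathcal H_1$ such that*
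$$d_{TV}\big(\mathbb E_O\mathbb P_{\Sigma,O},\ \mathbb E_O\mathbb P_{I,O}\big)\le c_K\sqrt T\,\|\Sigma-I\|_F,$$
*where $c_K$ depends only on $K$.*

Up to the constant, this is the usual bound for $T$ independent $N(0,\Sigma)$ vectors.

Now fix $\{e_j\}$ and $\{\tau_j\}$, with $\tau_0=\sum_{j\ge1}\tau_j$. Let $\mathcal G\subset\mathcal M_2$ consist of the Gaussian models in which $\mu=0$, $P$ projects onto $e_0$, $|\phi|_2<\infty$, and $A$ is orthogonal with $Ae_0=e_0$. In $\mathcal G$ the dominant subspace is known, and $C$ is positive definite with known eigenvalues.

**Proposition 4.2.**

(i) *Under (4.1), $\rho_T$ is a lower rate for $d_S$ on $\mathcal G$, and $T^{-\min\{\beta,1/2\}}$ is a lower rate for $d_N$ on $\mathcal G$.*

(ii) *On $\mathcal M_3$, $T^{-1/2}$ is a lower rate for both parameters.*

### 4.2 Estimation of $d_S$ in $\mathcal M_2$

Put $n=\lfloor T/3\rfloor$, $k=4q_{\max}$ and $p=\lfloor\kappa T\rfloor$, where $\kappa\in(0,1/4)$ is a small constant. Independently of the data, draw i.i.d. $v_1,\dots,v_p$ from a Gaussian law on $\mathcal H$ with positive definite covariance. If $C$ is positive definite, any fixed linearly independent functions may be used instead. Define
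$$z_t=(\langle Z_t,v_1\rangle,\dots,\langle Z_t,v_p\rangle)',\qquad \hat C=\frac1n\sum_{t=T-n+1}^T(\Delta^2z_t)(\Delta^2z_t)' .$$

We use the Moore–Penrose inverse $\hat C^+$ to whiten the first third of the sample. Let
$$m=160k\,\lceil T^{(2\beta-1)/(2\beta+1)}\rceil,\qquad \ell=\lfloor n/(2m+6)\rfloor,$$
and set
$$\Psi_\ell(L)=\ell^{-3/2}(1-L^\ell)(1+L+\dots+L^{\ell-1})^2,\qquad z_{\ell,i}=\Psi_\ell(L)z_{(i+3)\ell}.$$
Let $\Gamma_\ell$ be the $m\times m$ matrix with entries $z_{\ell,i}'\hat C^+z_{\ell,j}$. Define $\Gamma_{2\ell}$ in the same way, with the same $m$. The estimator is
$$\hat d_S\in\operatorname*{argmin}_{0\le\theta\le1/2}\big|\operatorname{tr}_k(\Gamma_{2\ell}-4^\theta\Gamma_\ell)\big| .$$

**Proposition 4.3.** *There is $\kappa_0=\kappa_0(\beta,M)>0$ such that, for any fixed $\kappa\le\kappa_0$, we have $\hat d_S-d_S=O_p(\rho_T)$ uniformly over $\mathcal M_2$.*

**Remark 4.1.** Comparing variances at two scales is a classical way to estimate memory [7, 12]. Here the whitening supplies order $T$ replicates, and the trimming controls the nonstationary component without estimating $P$. The proof needs only that $Z_t-\mu-\Delta^{-d_S}X_t$ lies in a fixed subspace of dimension at most $q_{\max}$. Within that subspace there may be deterministic trends, breaks or several orders of integration.

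### 4.3 Estimation for the finite-dimensional components

In $\mathcal M_2$, let $r=1$ and $\nu_1=d_N-d_S$, with range $\Theta=[1/M,3/2]$. In $\mathcal M_3$, let $r=2$ and $(\nu_1,\nu_2)=(d_S,d_N)$, with range $\Theta=[1/M,\,1/2-1/M]\times[1/2,3/2]$.

Let $\Gamma$ have entries $(\Delta z_t)'\hat C^+\Delta z_{t'}$ for $2\le t,t'\le n$. Let $H_x$ be the Toeplitz matrix of the same size with symbol $s^{x-1}$. Define
$$\hat J(x)=\frac1n\operatorname{tr}_k\big(H_x^{1/2}\Gamma H_x^{1/2}\big),\qquad \hat y_i=\frac1T\sum_{t=8}^T\|\Delta^iZ_t\|^2 .$$
Up to scale, $\hat J$ estimates spectral moments of the infinite-dimensional component. The $\hat y_i$ reflect all the components. With $\theta_0=0$, let $(\hat a,\hat\nu)$ minimize
$$\sum_{i=3}^{2r+3}\Big\{\hat y_i-\sum_{j=0}^r\alpha_j\hat J(i-\theta_j)\Big\}^2\tag{4.2}$$
over $\alpha\in[0,\infty)^{r+1}$ and $(\theta_1,\dots,\theta_r)\in\Theta$. If no minimizer exists, choose any value. In $\mathcal M_2$, put $\hat d_N=\hat d_S+\hat\nu_1$.

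**Proposition 4.4.** *Let $\kappa$ be as in Proposition 4.3.*

(i) *Uniformly over $\mathcal M_2$, $\hat d_N-d_N=O_p(T^{-\min\{\beta,1/2\}})$.*

(ii) *Uniformly over $\mathcal M_3$, $\hat\nu-(d_S,d_N)=O_p(T^{-1/2})$.*

Propositions 4.2–4.4 together give our main conclusion.

**Corollary 4.1.** *The optimal rates on $\mathcal M_2$ are $\rho_T$ for $d_S$ and $T^{-\min\{\beta,1/2\}}$ for $d_N$. On $\mathcal M_3$, both optimal rates are $T^{-1/2}$.*

### 4.4 The role of the assumptions

**Proposition 4.5.** *Consider the following changes to the definition of $\mathcal G$.*

(i) *If $A=I$ is known, the optimal rate for $d_S$ is $T^{-\beta}$.*

(ii) *If $A$ may have finite rank, then $T^{-\beta/(2\beta+1)}$ is a lower rate for both parameters.*

(iii) *The conclusion of (ii) also holds if $\phi_jA$ may be replaced by any operators $\psi_j$ that are diagonal in $\{e_j\}$, with $\sum_j(1+j)^\beta\|\psi_j\|\le M$ and $\sum_j\psi_j$ invertible.*

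**Remark 4.2.** At $\beta=2$, the rate for $d_S$ is thus $T^{-2}$ when the eigenfunctions are known and $T^{-4/5}$ when they are not. Without a common filter it is at best $T^{-2/5}$. Seo and Shang conjecture that their local Whittle results remain true without a common filter. Our results do not contradict this, but they show that the condition changes the attainable rate.

## 5. Conclusion

With a common filter, infinite rank and independent sub-Gaussian scores, memory estimation from a single projection loses a power of $T$. We have identified that power for both memory parameters and both decompositions. In $\mathcal M_2$, the limit for $d_S$ comes from the finite time span when $\beta\le1/2$, and from the unknown eigenfunctions when $\beta>1/2$.

Two questions remain. First, our estimators use order $T$ noiseless scores, and their constants were chosen to simplify the proofs. We make no claim about finite-sample performance, and noisy observation on a grid needs a separate analysis. Second, $\hat d_S$ uses the value of $\beta$, and the cost of adapting to it is not studied here.

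## Appendix A. Mathematical appendix: lower bounds

We use three standard facts. First, if $\|\Sigma-I\|_F\le1/2$, Pinsker's inequality gives
$$d_{TV}\big(N(0,\Sigma)^{\otimes N},N(0,I)^{\otimes N}\big)\le\tfrac12\sqrt N\|\Sigma-I\|_F.\tag{A.1}$$
Second, for centered random vectors $u$ and $v$, the Cauchy–Schwarz inequality gives
$$\|\operatorname{Cov}(u+v)-\operatorname{Cov}u\|_F\le2\|\operatorname{Cov}u\|^{1/2}(\mathbb E\|v\|^2)^{1/2}+\mathbb E\|v\|^2.\tag{A.2}$$
Third, suppose that two mixtures of models have parameter values $d$ and $d+\delta$ and are within $1/3$ in total variation. Then every estimator errs by at least $\delta/2$, with probability at least $1/3$, under some model. This is Le Cam's argument.

**Lemma A.1.** *Under the conditions of Proposition 4.1, let $N_0\ge4T$ and $\Xi=\sum_{T<j\le N_0}\tau_jg_jg_j'$. The laws of $\Xi$ under $\Sigma$ and under $I$ are within $c_K\sqrt T\|\Sigma-I\|_F$ in total variation, for every such $N_0$.*

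*Proof.* Put $H=\frac12\log\Sigma$, so that $\|H\|_F\le\|\Sigma-I\|_F$. Take the $g_j$ to be standard normal. We must compare $\Xi$ with $e^H\Xi e^H$. Differentiating along the path $e^{tH}\Xi e^{tH}$, we see that it suffices to prove
$$\big|\mathbb E\,D\varphi(\Xi)[H\Xi+\Xi H]\big|\lesssim\sqrt T\|H\|_F\sup|\varphi|\tag{A.3}$$
for smooth compactly supported $\varphi$.

Write $\Xi=G'\Lambda G+R$. Here $G$ is the $3T\times T$ matrix with rows $g_{T+1}',\dots,g_{4T}'$, $\Lambda=\operatorname{diag}(\tau_{T+1},\dots,\tau_{4T})$, and $R$ is independent of $G$. Define
$$G_+=G(G'G)^{-1},\qquad u(G)=GH+\Lambda^{-1}G_+RH.$$
Then $G'\Lambda u=\Xi H$. So the derivative of $\Xi$ as $G$ moves in the direction $u$ is $H\Xi+\Xi H$.

We integrate by parts in $G$, conditionally on $R$. For a vector field $u$ in the Gaussian Sobolev space and a smooth bounded $\Phi$ with square-integrable gradient, [14, Proposition 1.3.1] gives
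$$|\mathbb E\langle\nabla\Phi,u\rangle|\le\sup|\Phi|\,\big(\mathbb E\|u\|_F^2+\mathbb E\|Du\|_F^2\big)^{1/2}.$$

Let $\sigma$ be the smallest singular value of $G$, and let $b=\|R\|/\tau_{4T}$. The derivative of $G_+$ in the direction $E$ is
$$(I-G_+G')E(G'G)^{-1}-G_+E'G_+ .$$
The map $E\mapsto B_1EB_2$ has Hilbert–Schmidt norm $\|B_1\|_F\|B_2\|_F$, and $I-G_+G'$ is an orthogonal projection. Hence
$$\|u\|_F\le(\|G\|+b\sigma^{-1})\|H\|_F,\qquad \|Du\|_F\le\sqrt{3T}\,(1+2b\sigma^{-2})\|H\|_F .$$

By [3, Proposition A.3], $\mathbb P(\sigma^{-1}\ge t)\le\{3/(t\sqrt T)\}^{2T+1}$, so $\mathbb E\sigma^{-4}\lesssim T^{-2}$. For a standard Gaussian matrix $G_0$, [3, Proposition 10.1] gives
$$\mathbb E\|B_1G_0B_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|.$$
With Gaussian concentration and (4.1), this yields $\mathbb E\|G\|^2\lesssim T$ and
$$\mathbb E\|R\|^2\lesssim\Big(\sum_{j>4T}\tau_j+T\tau_{4T}\Big)^2\lesssim(T\tau_{4T})^2 .$$
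Since $b$ and $\sigma$ are independent, $\mathbb E\|u\|_F^2+\mathbb E\|Du\|_F^2\lesssim T\|H\|_F^2$.

Finally, $u$ is smooth outside the set of rank-deficient matrices, which has codimension $2T+1$. It is therefore smooth on almost every line parallel to a coordinate axis. The moment bounds then place it in the Sobolev space, and (A.3) follows. ∎

The next lemma constructs a long-memory process that looks exactly like white noise up to lag $h$.

**Lemma A.2.** *For every integer $h\ge1$ and every $0<\delta\le1/8$, there is a real causal filter $\phi=\phi_{h,\delta}$, with $|\phi|_2<\infty$ and $\phi(1)>0$, such that the Fourier coefficients of $f=s^{-\delta}|\phi|^2$ satisfy*
$$f_0=1,\qquad f_1=\dots=f_h=0.$$
*If $\delta h^\beta$ is below a constant depending only on $\beta$, then*
$$|\phi-1|_\beta\lesssim\delta h^\beta,\qquad \sum_{j>h}f_j^2\lesssim\delta^2/h .$$

*Proof.* The Fourier coefficients of $s^{-\delta}$ are [5]
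$$\gamma_j=\frac{\Gamma(1-2\delta)\Gamma(|j|+\delta)}{\Gamma(\delta)\Gamma(1-\delta)\Gamma(|j|+1-\delta)} .$$
Those of $s^\delta$, denoted $b_j$, are obtained by changing the sign of $\delta$. Thus $\gamma_0\ge1$, and both $\gamma_0$ and $b_0$ are $1+O(\delta)$. For $j\ge1$ we have $0<\gamma_j\lesssim\delta j^{2\delta-1}$ and $|b_j|\lesssim\delta j^{-1-2\delta}$. The recursion $b_{j+1}/b_j=(j-\delta)/(j+1+\delta)$ gives, for $j\ge2$,
$$|b_{j+1}-2b_j+b_{j-1}|=|b_j|\frac{(1+2\delta)(2+2\delta)}{j^2-(1+\delta)^2}\lesssim\delta j^{-3-2\delta}.$$

Put
$$c=\sum_{|j|\le h}\gamma_j\ge1,\qquad q(\lambda)=2\sum_{j=1}^h\gamma_j(1-\cos j\lambda)\ge0,\qquad f=\frac{s^{-\delta}+q}{c}.$$
Then $f_0=1$, $f_j=0$ for $1\le j\le h$, and $f_j=\gamma_j/c$ for $j>h$. For $|j|>3h$,
$$|(qs^\delta)_j|=\Big|\sum_{i=1}^h\gamma_i(2b_j-b_{j-i}-b_{j+i})\Big|\lesssim\delta^2h^{2+2\delta}|j|^{-3-2\delta}.\tag{A.4}$$
So $|qs^\delta|_2<\infty$. The Wiener–Lévy theorem for polynomial weights says that a function analytic near the range preserves finiteness of this norm. Hence $g=\log(1+qs^\delta)$ has $|g|_2<\infty$. The filter
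$$\phi(z)=c^{-1/2}\exp\Big(g_0/2+\sum_{j\ge1}g_jz^j\Big)$$
satisfies $s^{-\delta}|\phi|^2=f$, which proves the first assertion.

Now let $\delta h^\beta$ be small. Then $h^{2\delta}\lesssim1$, $c-1\lesssim\delta h^\beta$ and $|q|_\beta\lesssim\delta h^\beta$. The coefficients of $qs^\delta$ with $|j|\le3h$ involve only those $b_j$ with $|j|\le4h$. Since $\sum_{|j|\le4h}(1+|j|)^\beta|b_j|\lesssim1$, they contribute $O(\delta h^\beta)$ to $|qs^\delta|_\beta$. By (A.4) and $\beta\le2$, the other coefficients contribute at most a constant times
$$\delta^2h^\beta\sum_{j\ge1}j^{-1-2\delta}\lesssim\delta h^\beta .$$
The power series for the logarithm and the exponential now give $|\phi-1|_\beta\lesssim\delta h^\beta$. The last assertion follows from the bound on $\gamma_j$. ∎

### Proofs of the lower bounds

*Proof of Proposition 4.1.* We may assume that $\eta=\sqrt T\|\Sigma-I\|_F>0$. Identify $\mathcal H_1$ with the space of square-summable sequences. The sample is $Ox$, where $x$ is the array with rows $\tau_j^{1/2}g_j'$.

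*Step 1: the operator.* Take integers $4T\le N_0<N_1<\cdots$, with gaps larger than $T$, to be chosen in Step 3. Let $c_0$ be the first $T$ rows of $x$, and let $x_0$ be rows $T+1,\dots,N_0$. For $l\ge1$, divide rows $N_{l-1}+1,\dots,N_l$ into the first $T$ rows, $y_l$, and the rest, $x_l$.

Using independent Haar orthogonal matrices $U_l$ of order $2T$, define $T\times T$ matrices $o_l$ and $c_l$ by
$$\binom{o_l}{c_l}=U_l\binom{c_{l-1}}{y_l}.$$
Using further independent Haar matrices $V_l$, let $Ox$ be the stack of the blocks
$$V_0x_0,\quad V_1\binom{o_1}{x_1},\quad V_2\binom{o_2}{x_2},\quad\dots$$
In this way part of the first $T$ rows is carried into every block $l\ge1$, where it will mask the small rows.

This recipe acts linearly on each column. After $l$ steps, the map from the first $N_l$ inputs to the completed blocks and $c_l$ is orthogonal. So the rows of $O$ are orthonormal, and $O^*O$ is a projection. If the input is a basis vector $e_j$, then $\mathbb E\|c_l\|^2$ is halved at each step from some point on. Hence $\|Oe_j\|=1$ for all $j$ almost surely, and $O$ is orthogonal.

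*Step 2: reduction to Gram matrices.* The law of a Haar-rotated matrix depends only on its Gram matrix. Therefore $Ox$ is obtained from
$$\Xi=x_0'x_0,\qquad D_l=o_l'o_l+x_l'x_l\quad(l\ge1)$$
by a Markov kernel that does not depend on $\Sigma$. Also, $\Xi$ is independent of $(D_l)$.

Put $S_l=c_l'c_l$. In law, step $l$ consists of three operations:

1. Add $y_l'y_l$ to $S_{l-1}$, and call the result $S$.
2. Split $S$ into $S^{1/2}BS^{1/2}$ and $S_l=S^{1/2}(I-B)S^{1/2}$.
3. Add $x_l'x_l$ to the first piece, which gives $D_l$.

Here $B$ is an independent matrix beta variable with parameters $(T/2,T/2)$. It has a Lebesgue density on $\{0\prec B\prec I\}$ [13, Section 3.3].

Call a step *ideal* if operations 1 and 3 are omitted. The chain consisting only of ideal steps does not depend on the $N_l$. It is obtained from $S_0$ by a kernel that does not depend on $\Sigma$.

*Step 3: comparison with the ideal chain.* The matrix $S_0$ has a density. By induction, so does $(D_1,\dots,D_l,S_l)$ in the ideal chain. Translation is continuous in $L^1$. Adding an independent matrix that is small in probability to one of these coordinates therefore changes the joint law by little in total variation.

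The matrices added at step $l$ are independent of each other and of the past. Their expected traces are at most $2T\sum_{j>N_{l-1}}\tau_j$. We can thus choose $N_0,N_1,\dots$ successively so that the following holds under both $\Sigma$ and $I$. After $l-1$ ideal steps, an actual step and an ideal step give laws of $(D_1,\dots,D_l,S_l)$ within $\eta2^{-l}$ of each other.

Let $\mathbb Q_l$ be the law of $(D_j)_{j\ge1}$ when exactly the first $l$ steps are ideal. The later steps apply a common kernel, so $d_{TV}(\mathbb Q_{l-1},\mathbb Q_l)\le\eta2^{-l}$. The law $\mathbb Q_l$ agrees with the ideal law on the first $l$ coordinates. Hence the actual and ideal laws differ by at most $\eta$ on every cylinder set, and so on every measurable set.

*Step 4: conclusion.* By (A.1), the two laws of $S_0$ are within $\eta/2$, and so are the two ideal laws. The two actual laws of $(D_l)$ are therefore within $5\eta/2$. Lemma A.1 bounds the distance between the two laws of $\Xi$, and Step 2 completes the proof. ∎

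*Proof of Proposition 4.2.* (i) Let $h=\min\{T,\lceil T^{2/(2\beta+1)}\rceil\}$ and $\delta=\eta h^{-\beta}$, where $\eta>0$ is a small constant. Then $\delta\asymp\rho_T$. Compare the hypotheses
$$(d_S,d_N,\phi)=(0,1,1)\qquad\text{and}\qquad(d_S,d_N,\phi)=(\delta,1+\delta,\phi_{h,\delta}).\tag{A.5}$$
By Lemma A.2, both belong to $\mathcal G$ for every admissible $A$.

The stationary components have laws $\mathbb P_{I,O}$ and $\mathbb P_{\Sigma,O}$, where $O$ is the restriction of $A$ to $\mathcal H_1$ and $\Sigma$ has symbol $f$. If $h=T$, then $\Sigma=I$. Otherwise
$$\|\Sigma-I\|_F\lesssim\delta\sqrt{T/h},\tag{A.6}$$
and the right side is at most $\eta T^{-1/2}$. Draw $O$ as in Proposition 4.1. The two mixtures are then within $O(\eta)$.

The nonstationary component is independent of the stationary one. It is equivalent to the vector $\big(\tau_0^{-1/2}\Delta_+\langle Z_t,e_0\rangle\big)_{t\le T}$, which is standard normal under the first hypothesis. Under the second hypothesis it equals $u-v$, where $u\sim N(0,\Sigma)$ and
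$$v_t=\sum_{j\ge t}\pi_j(\delta)\,\phi(L)\xi_{t-j,0}.$$
Since $\pi_j(\delta)\lesssim\delta j^{\delta-1}$, we have $\mathbb E\|v\|^2\lesssim\delta^2T^{2\delta}\log T\to0$. By (A.1) and (A.2), the two laws of this component are within
$$O(\|\Sigma-I\|_F)+o(1).\tag{A.7}$$
For small $\eta$ and large $T$, the total distance is below $1/3$. So $\rho_T$ is a lower rate for both parameters.

Next take $\phi=1$, $A=I$ and a fixed $d_S$. Compare $d_N=1$ with $d_N=1+\delta$, where $\delta=\eta T^{-1/2}$. Built from the same innovations, the two normalized and differenced trends differ by a vector with mean squared norm at most $T\sum_{j\ge1}\pi_j(\delta)^2\lesssim\eta^2$. By (A.1) and (A.2), $T^{-1/2}$ is a lower rate for $d_N$. It remains to note that $\max\{\rho_T,T^{-1/2}\}=T^{-\min\{\beta,1/2\}}$.

(ii) Take Gaussian innovations with $\tau_j=2^{-j}$, $\phi=1$ and $A=I$. Let $P$ and $Q$ project onto $e_0$ and $e_1$. The preceding paragraph, with $d_S=1/4$, deals with $d_N$.

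For $d_S$, compare $1/4$ with $1/4+\delta$, where $\delta=\eta T^{-1/2}$. Parseval's identity gives
$$\sum_j\{\pi_j(\tfrac14+\delta)-\pi_j(\tfrac14)\}^2=\frac1{2\pi}\int_{-\pi}^\pi s^{-1/4}\,|(1-e^{\mathrm i\lambda})^{-\delta}-1|^2d\lambda\lesssim\delta^2 .$$
The Toeplitz matrix with symbol $s^{-1/4}$ has eigenvalues at least $4^{-1/4}$. Whiten by this matrix and apply (A.1) and (A.2). The distance is again $O(\eta)$. ∎

*Proof of Proposition 4.5.* (i) For the lower bound, use (A.5) with $h=T$ and $\delta=\eta T^{-\beta}$. Then $\Sigma=I$, so no mixing over $A$ is needed.

For the upper bound, the vectors $\tau_j^{-1/2}(\langle Z_t,e_j\rangle)_{t\le T}$, $j\ge1$, are i.i.d. They determine their covariance matrix almost surely. They therefore determine the numbers $\Sigma_\ell$ and $\Sigma_{2\ell}$ of Lemma B.3 below, with $m=1$ and $\ell=\lfloor T/8\rfloor$. That lemma gives $\log_4(\Sigma_{2\ell}/\Sigma_\ell)=d_S+O(T^{-\beta})$.

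(ii) Let $A$ project onto the span of $e_0$ and $e_1$. Use (A.5) with $h=\lceil T^{1/(2\beta+1)}\rceil$ and $\delta=\eta h^{-\beta}$. By (A.1), (A.6) and (A.7), the distance is $O(\eta)+o(1)$.

(iii) Keep the memory parameters used in (ii), and take
$$\psi(z)=\operatorname{diag}(1,1,b,b,\dots)\quad\text{and}\quad\psi(z)=\operatorname{diag}(\phi_{h,\delta},\phi_{h,\delta},b\phi_{T,\delta},b\phi_{T,\delta},\dots),$$
where $b=1/\max\{1,|\phi_{T,\delta}|_\beta\}$. Both are admissible. By Lemma A.2, the observed coordinates along $e_2,e_3,\dots$ have the same law under the two hypotheses. The bound in (ii) therefore applies. ∎

## Appendix B. Analysis of the estimators

### B.1 Preliminary results

In $\mathcal M_2$ put $(\Pi,d)=(P,d_S)$, and in $\mathcal M_3$ put $(\Pi,d)=(P+Q,0)$. In both cases $Z_t-\mu-\Delta^{-d}X_t\in\operatorname{range}\Pi$. By Assumption 1(a), $|\phi(e^{\mathrm i\lambda})|\ge1/(2M)$ on an interval $[0,\lambda_0]$ depending only on $\beta$ and $M$.

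Let $Vx=(\langle x,v_i\rangle)_{i\le p}$. Every proper closed subspace of $\mathcal H$ has probability zero under the law of $v_i$. As $C$ has infinite rank, the $C^{1/2}v_i$ are almost surely linearly independent. We condition on the $v_i$; none of the bounds below depends on them.

Choose a $p'\times p$ matrix $B$ with kernel $V(\operatorname{range}\Pi)$ and $BVCV^*B'=I_{p'}$. Then $p-q_{\max}\le p'\le p$ and
$$Bz_t=BV\mu+\Delta^{-d}\phi(L)\zeta_t,\qquad \zeta_t=BVA\varepsilon_t=R\xi_t,\qquad RR^*=I_{p'},\tag{B.1}$$
where $\xi_t=(\xi_{tj})_j$. The matrix $B$ is used only in the proofs.

We use the Hanson–Wright inequality [17, Theorem 1.1]. It states that a quadratic form in the $\xi_{tj}$ with matrix $\mathsf A$ deviates from its mean by more than $c_M(\|\mathsf A\|_F\sqrt x+\|\mathsf A\|x)$ with probability at most $2e^{-x}$. By truncation, it holds for trace-class $\mathsf A$.

**Lemma B.1.** *Let $w$ be the $m\times p'$ matrix with rows $\sum_tF_{it}\zeta_t'$, where $F$ is deterministic with square-summable rows and $m$ is arbitrary. Put $\Sigma=FF'$. For deterministic symmetric $H$ and $W$, the following hold with constants depending only on $M$.*

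(i) *$\mathbb E|\operatorname{tr}(HwWw')-\operatorname{tr}(H\Sigma)\operatorname{tr}W|\lesssim\|\Sigma\|\|H\|_F\|W\|_F$.*

(ii) *If $m\le p'$, then $\mathbb E\|wWw'-(\operatorname{tr}W)\Sigma\|\lesssim\|\Sigma\|\|W\|\sqrt{mp'}$.*

(iii) *If $p'\le m$, then $\|w'w-(\operatorname{tr}\Sigma)I\|\lesssim\|\Sigma\|\sqrt{mp'}$ with probability at least $1-2e^{-p'}$.*

*Proof.* The form $\operatorname{tr}(HwWw')$ has as its matrix the Kronecker product of $F'HF$ and $R^*WR$. The Hilbert–Schmidt and operator norms of this matrix are at most $\|\Sigma\|\|H\|_F\|W\|_F$ and $\|\Sigma\|\|H\|\|W\|$. This gives (i).

The norm of a symmetric $m\times m$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^m$ points. Taking $H=aa'$ for $a$ in the net, and using a union bound, gives (ii). For (iii), take $H=I$ and $W=aa'$, with $a$ in a net in $\mathbb R^{p'}$. ∎

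**Lemma B.2.**

(i) *If $W_0=(B\hat CB')^{-1}$ exists, then $\operatorname{rank}(\hat C^+-B'W_0B)\le2q_{\max}$.*

(ii) *If $D$ and $D_0$ are symmetric of order greater than $2k$ and $\operatorname{rank}(D-D_0)\le k$, then $|\operatorname{tr}_kD-\operatorname{tr}D_0|\le2k\|D_0\|$.*

*Proof.* (i) At $x=\hat CB'y$, both quadratic forms equal $y'B\hat CB'y$. Such $x$ form a subspace of dimension $p'$. The difference therefore has at most $p-p'$ positive and at most $p-p'$ negative eigenvalues.

(ii) By Weyl's inequalities, the $j$th eigenvalue of $D$ lies between the $(j-k)$th and the $(j+k)$th eigenvalues of $D_0$. Sum over the retained indices. ∎

**Lemma B.3.** *For any $m,\ell\ge1$, let $\Sigma_\ell$ be the covariance matrix of unit white noise filtered by $\Psi_\ell(L)\Delta^{-d}\phi(L)$ and sampled at times $(i+3)\ell$, $1\le i\le m$. There is a matrix $\Sigma_\infty$, depending only on $d$ and $m$, such that*
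$$\|\Sigma_\infty\|\le4,\qquad\operatorname{tr}\Sigma_\infty\ge m/10,\qquad\|\phi(1)^{-2}\ell^{-2d}\Sigma_\ell-\Sigma_\infty\|\lesssim\ell^{-\beta}.$$

*Proof.* The symbol of $\Sigma_\ell$ at $\omega\in(-\pi,\pi]$ is
$$\ell^{-4}s(\omega)^3\sum_js(\lambda_j)^{-2-d}|\phi(e^{\mathrm i\lambda_j})|^2,$$
where the sum is over $\lambda_j=(\omega+2\pi j)/\ell\in(-\pi,\pi]$. The function $|\phi|^2$ is even, its $|\cdot|_\beta$ norm is at most $M^2$, and $1-\cos x\le2|x|^\beta$. Hence
$$s(\lambda)^{-2-d}|\phi(e^{\mathrm i\lambda})|^2=\phi(1)^2|\lambda|^{-4-2d}\{1+O(|\lambda|^\beta)\}.$$
Divide the symbol by $\phi(1)^2\ell^{2d}$. The result differs uniformly by $O(\ell^{-\beta})$ from
$$g(\omega)=s(\omega)^{1-d}\sum_{j\in\mathbb Z}\Big\{\frac{s(\omega)}{(\omega+2\pi j)^2}\Big\}^{2+d}.$$
Indeed, $s(\omega)^3\sum_j|\omega+2\pi j|^{\beta-4-2d}$ is bounded, and the added terms sum to $O(\ell^{-3})$.

The quantities in braces sum to one, and the one with $j=0$ is at least $4/\pi^2$. Thus $s^{1-d}/10\le g\le4$. Since $\int\log s=0$, Jensen's inequality shows that $s^{1-d}$ has mean at least one. Take $\Sigma_\infty$ to have symbol $g$. ∎

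Let $\chi(z)=(1-z)^{2-d}\phi(z)$, and put
$$\eta_1=\sum_{j>n}|\chi_j|,\qquad\eta_2=\Big(\sum_{j>n}\chi_j^2\Big)^{1/2}.$$
Splitting the convolution at $n/2$ and using $|\pi_j(d-2)|\lesssim j^{-5/2}$, we obtain
$$\eta_2\le\eta_1\lesssim n^{-\beta}+n^{-3/2}\lesssim\rho_T,\qquad\text{and}\qquad\eta_2\lesssim T^{-1/2}\ \text{ in }\mathcal M_3.\tag{B.2}$$

**Lemma B.4.** *Let $\kappa\le\kappa_0(\beta,M)$. There is a symmetric matrix $W$, depending only on $(\xi_t)_{t>n}$, with the following properties. With probability tending to one, $W_0$ exists and all eigenvalues of $W$ are $\asymp1$. Moreover,*
$$\|W_0-W\|=O_p(\eta_1),\qquad\|W_0-W\|_*=O_p(T\eta_2).$$

*Proof.* By (B.1), $B\hat CB'=U'U/n$, where $U$ has rows $\chi(L)\zeta_t'$ for $T-n<t\le T$. Let $U_*$ be obtained by truncating $\chi$ at lag $n$. It depends only on $(\xi_t)_{t>n}$.

Put $\sigma^2=\sum_{j\le n}\chi_j^2$. Parseval's identity and the lower bound for $|\phi|$ on $[0,\lambda_0]$ give $\sigma^2\asymp1$. By Lemma B.1(iii), $\|U_*'U_*/n-\sigma^2I\|\lesssim\sqrt\kappa$ with probability tending to one. Choose $\kappa_0$ so that this bound is at most $\sigma^2/2$, and let $W=(U_*'U_*/n)^+$.

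The same lemma gives $\|U-U_*\|=O_p(\eta_1\sqrt n)$. Also, $\mathbb E\|U-U_*\|_F^2=np'\eta_2^2$. Thus $(U'U-U_*'U_*)/n$ has operator norm $O_p(\eta_1)$ and Hilbert–Schmidt norm $O_p(\eta_2\sqrt{p'})$. The same bounds hold for the difference of the inverses. Finally, $\|\cdot\|_*\le\sqrt{p'}\|\cdot\|_F$. ∎

### B.2 Proofs of the upper bounds

*Proof of Proposition 4.3.* The choices of $m$ and $\ell$ give $\ell^{-\beta}\lesssim\rho_T$ and $\sqrt{m/T}\lesssim m\rho_T$. They also give $m\le p'$ for large $T$.

Let $w_\ell$ have rows $(Bz_{\ell,i})'$, and define $w_{2\ell}$ likewise. The filters remove the intercept. By (B.1), both matrices depend only on $(\xi_t)_{t\le n}$, so they are independent of $W$. Put $b=\phi(1)^2\ell^{2d}\operatorname{tr}W$, and define $E_1,E_2$ by
$$b^{-1}w_\ell W_0w_\ell'=\Sigma_\infty+E_1,\qquad b^{-1}w_{2\ell}W_0w_{2\ell}'=4^d\Sigma_\infty+E_2 .$$
Each $E_i$ has three parts.

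- Replacing $W_0$ by $W$ costs $O_p(\rho_T)$ in operator norm. This follows from Lemma B.4, since $\|w_\ell\|^2+\|w_{2\ell}\|^2=O_p(T\ell^{2d})$ by Lemma B.1(ii).
- Conditionally on $W$, the fluctuation about the mean has trace and operator norm $O_p(\sqrt{m/T})$, by Lemma B.1(i) and (ii).
- The bias has operator norm $O(\rho_T)$, by Lemma B.3.

Hence $|\operatorname{tr}E_i|+\|E_i\|=O_p(m\rho_T)$.

By Lemma B.2(i), $\Gamma_{2\ell}-4^\theta\Gamma_\ell$ differs from $w_{2\ell}W_0w_{2\ell}'-4^\theta w_\ell W_0w_\ell'$ by a matrix of rank at most $k$. Lemma B.2(ii) then gives, uniformly in $\theta$,
$$\big|b^{-1}\operatorname{tr}_k(\Gamma_{2\ell}-4^\theta\Gamma_\ell)-(4^d-4^\theta)\operatorname{tr}\Sigma_\infty\big|\le8k|4^d-4^\theta|+O_p(m\rho_T).$$
We have $\operatorname{tr}\Sigma_\infty-8k\ge m/20$. So the criterion divided by $b$ is at least $(m/20)|4^d-4^\theta|-O_p(m\rho_T)$. At $\theta=d$ it is $O_p(m\rho_T)$. Every minimizer is therefore within $O_p(\rho_T)$ of $d=d_S$. ∎

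*Proof of Proposition 4.4.* Positive rescalings of $\hat y$ and $\hat J$ do not change $\hat\nu$. We may therefore assume $\operatorname{tr}C=1$ and replace $\hat J$ by $\hat J/\operatorname{tr}W$. Put
$$f=s^{-d}|\phi|^2,\qquad J(x)=\frac1{2\pi}\int_{-\pi}^\pi s^xf\,d\lambda,\qquad\epsilon_T=T^{-1/2}+\eta_2 .$$
Note that $J(x)\asymp1$ on $[3/2,7]$.

*Step 1: $\sup_{3/2\le x\le7}|\hat J(x)-J(x)|=O_p(\epsilon_T)$.* Let $w$ have rows $(B\Delta z_t)'$ for $2\le t\le n$. It is independent of $W$, and its temporal covariance $\Sigma$ has the bounded symbol $sf$. Lemma B.1(iii) gives $\|w\|^2=O_p(T)$. Since $\|H_x\|\le4^6$, Lemmas B.2 and B.4 yield, uniformly in $x$,
$$\operatorname{tr}_k(H_x^{1/2}\Gamma H_x^{1/2})=\operatorname{tr}(H_xwWw')+O_p(T+T^2\eta_2).$$

Write $H_x=\sum_{j\ge0}c_j(x)D_j$, where $D_j$ has ones on the diagonals $\pm j$ and zeros elsewhere. The derivative of $s^{x-1}$ has uniformly bounded variation, so $|c_j(x)|\lesssim(1+j)^{-2}$. Applying Lemma B.1(i) to each $D_j$ and summing, we find
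$$\sup_x|\operatorname{tr}(H_xwWw')-\operatorname{tr}(H_x\Sigma)\operatorname{tr}W|=O_p(T).$$
The same coefficient bound and Parseval's identity give $n^{-1}\operatorname{tr}(H_x\Sigma)=J(x)+O(T^{-1}\log T)$. Since $n\operatorname{tr}W\asymp T^2$, the claim follows.

*Step 2: the unweighted moments.* Put $\nu_0=\hat\nu_0=0$. Let $a_j$ be the trace of $C$ on the component with memory $d+\nu_j$. Then $\sum_ja_j=1$, and $a_j\ge1/M$ for $j\ge1$. We claim that
$$\hat y_i=\sum_{j=0}^ra_jJ(i-\nu_j)+O_p(T^{-1/2}).$$

The components of $\Delta^iZ_t$ lie in orthogonal subspaces, so their squared norms add. As $i-d_N\ge3/2$, the difference between $\Delta_+^{i-d_N}PX_t$ and $\Delta^{i-d_N}PX_t$ has root mean square $O(t^{-3/2})$. Removing the truncation thus changes $\hat y_i$ by $O_p(T^{-1})$.

Each component is now stationary, with a bounded temporal symbol. Its contribution to $\hat y_i$ is a quadratic form with mean $a_jJ(i-\nu_j)+O(T^{-1})$ and Hilbert–Schmidt norm $O(T^{-1/2})$. The Hanson–Wright inequality proves the claim.

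*Step 3: inversion.* With probability tending to one, $\hat J$ is continuous and bounded away from zero, so (4.2) has a minimizer. The residuals are $O_p(\epsilon_T)$ at the true parameter, and hence at the minimizer. Nonnegativity then gives $\hat a=O_p(1)$. By Steps 1 and 2,
$$\int s^i\Big\{\sum_{j=0}^r(\hat a_j-a_j)s^{-\hat\nu_j}+\sum_{j=1}^ra_j(\hat\nu_j-\nu_j)\frac{s^{-\hat\nu_j}-s^{-\nu_j}}{\hat\nu_j-\nu_j}\Big\}f\,d\lambda=O_p(\epsilon_T)\tag{B.3}$$
for $3\le i\le2r+3$. When $\hat\nu_j=\nu_j$, the quotient means $-s^{-\nu_j}\log s$.

Let $F_1,\dots,F_{2r+1}$ denote the $r+1$ powers and the $r$ quotients in (B.3). The ranges of $\nu_0,\dots,\nu_r$ are disjoint. By repeated use of Rolle's theorem, no nontrivial combination of the $F_j$ has $2r+1$ positive zeros; that is, they form a Chebyshev system [8]. Hence $\det[F_j(s_l)]$ is continuous and nonzero on the connected set
$$\{0<s_1<\dots<s_{2r+1},\ \nu,\hat\nu\in\Theta\},$$
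and so has constant sign there. Andréief's identity states that
$$\det\Big[\int_0^\pi s^iF_j(s)f\,d\lambda\Big]=\int_{0<\lambda_1<\dots<\lambda_{2r+1}<\pi}\det[s(\lambda_l)^i]\,\det[F_j(s(\lambda_l))]\prod_lf(\lambda_l)\,d\lambda_l .$$
The integrand has constant sign. Restrict the $\lambda_l$ to fixed disjoint closed subintervals of $(0,\lambda_0)$. Compactness then bounds the determinant away from zero, uniformly. The entries of the matrix are bounded, so its inverse is bounded.

It follows from (B.3) that $a_j(\hat\nu_j-\nu_j)=O_p(\epsilon_T)$ for $j\ge1$, and hence that $\hat\nu-\nu=O_p(\epsilon_T)$. Part (ii) now follows from (B.2). Part (i) follows from (B.2) and Proposition 4.3. ∎

## References

[1] Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* 156, 101–143.

[2] Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* 18, 49–60.

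[3] Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* 53, 217–288.

[4] Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152, 249–258.

[5] Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

[6] Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. *Bernoulli* 7, 699–731.

[7] Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 407–436.

[8] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience.

[9] Li, D., Robinson, P. M. and Shang, H. L. (2020). Long-range dependent curve time series. *J. Amer. Statist. Assoc.* 115, 957–971.

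[10] Li, D., Robinson, P. M. and Shang, H. L. (2021). Local Whittle estimation of long-range dependence for functional time series. *J. Time Ser. Anal.* 42, 685–695.

[11] Li, D., Robinson, P. M. and Shang, H. L. (2023). Nonstationary fractionally integrated functional time series. *Bernoulli* 29, 1505–1526.

[12] Moulines, E., Roueff, F. and Taqqu, M. S. (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. *J. Time Ser. Anal.* 28, 155–187.

[13] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

[14] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

[15] Robinson, P. M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* 23, 1630–1661.

[16] Robinson, P. M. and Velasco, C. (2015). Efficient inference on fractionally integrated panel data models with fixed effects. *J. Econometrics* 185, 435–452.

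[17] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

[18] Seo, W.-K. and Shang, H. L. (2024). Fractionally integrated curve time series with cointegration. *Electron. J. Stat.* 18. arXiv:2212.04071.

[19] Seo, W.-K., Xu, J. and Shang, H. L. (2026). Quantifying long-range dependence in object-valued time series. arXiv:2609.24153.

[20] Seo, W.-K., Xu, J. and Shang, H. L. (2026). Local Whittle estimation for distributional time series: a regularization framework in Bayes Hilbert space. arXiv:2611.05765.

[21] Tian, P. and Yao, J. (2020). Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening. arXiv:2006.02070.
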